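\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newcommand{\R}{{\rm R}}

\title{Smoothness of the Bellman function for Bellman-regular problems with semi-quadratic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The paper gives an elementary proof of Nikitin's theorem on optimal stabilization with semi-quadratic cost. Suppose that the data are smooth, the linearized problem is positive definite and solvable, and the optimal cost of every state is attained at exactly one point of the stable Lagrangian manifold. Then the Bellman function is $C^1$ everywhere and $C^\infty$ away from the minimizing part of the caustic. No growth conditions or semi-classical asymptotics are used. An example shows that the existence of optimal controls, which is tacit in the original paper, cannot be dropped.
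\end{abstract}

\section{Introduction}

A stabilizing feedback is often required to be economical as well. For a linear system with quadratic cost, both demands are met by solving a Riccati equation \cite{Kwakernaak}. Near an equilibrium the same construction works for nonlinear systems \cite{Lukes}, \cite{Schaft}. Nikitin \cite{Nikitin} studied its global continuation for the cost
$$
\int_0^\infty \varepsilon(x)+\langle u,Q(x)u\rangle\,dt .
$$
In his optical picture, extremals are rays that leave the equilibrium in reverse time. A problem is Bellman-regular when the optimal cost of each state is carried by a single ray. His main result \cite[Theorem 5.1]{Nikitin} says that the Bellman function is then smooth wherever that ray does not focus, and remains $C^1$ where it does. The argument uses the canonical Maslov operator, a quantization assumption and a stationary phase expansion whose leading coefficient is infinite at the focal points themselves.

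The closest general results rest on semiconcavity and generalized gradients \cite{CF}, \cite{CPS}, \cite{CS}, with conjugate point theory for higher regularity \cite{CFS}. Continuity and smoothness on open dense sets are proved in \cite{BB} for affine systems with fixed final time. These works assume growth or compactness conditions that confine the trajectories, whereas Nikitin's statement has none. The least action over a Lagrangian manifold is studied as a viscosity solution in \cite{Day}, \cite{MB}. Conditions for the existence of optimal controls are given in \cite{Sakamoto}.

Our proof compares two nearby states by running the optimal control of each from the other. If the optimal ray depends continuously on the state, the two inequalities so obtained give the derivative at once, whether or not the ray focuses. This is Danskin's envelope argument \cite{Danskin}, and it replaces both the asymptotics and the theory of semiconcave functions. When optimal trajectories are bounded a priori, continuity of the ray takes one paragraph. To reach the full statement we also prove it with no such bound, using Baire's theorem, invariance of domain and an argument of Bony \cite{Bony}. This continuity is used without proof in \cite{Nikitin}, and we do not know an earlier proof in this generality.

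Two points of the original formulation have to be fixed. First, we emit the rays from a level set of the local optimal cost, so that they form the stable manifold and no passage to a limit is needed. Second, \cite{Nikitin} identifies the Bellman function with the least action by the maximum principle, which presupposes that optimal controls exist. We make this explicit in the definition of Bellman-regularity. Section \ref{secExample} shows that the theorem is false otherwise.

\section{Preliminaries}

We study the system
\begin{equation}\label{system}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with the cost
\begin{equation}\label{cost}
\int_0^\infty L(x,u)\,dt,\qquad L(x,u)=\varepsilon(x)+\langle u,Q(x)u\rangle .
\end{equation}
The following assumptions are in force in all sections.
\begin{itemize}
\item[i.] The data $f,g,\varepsilon,Q$ are $C^\infty$, $f(0)=0$, $\varepsilon(0)=0$, $\varepsilon(x)>0$ for $x\ne0$, and $Q(x)$ is symmetric and positive definite.
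\item[ii.] The Hessian $\varepsilon''(0)$ is positive definite, and the linearized problem
$$
\dot x=f'(0)x+g(0)u,\qquad
\int_0^\infty\langle x,\varepsilon''(0)x\rangle+\langle u,Q(0)u\rangle\,dt\;\to\;\inf
$$
has an optimal solution of finite cost for every initial state.
\end{itemize}

Controls are locally square integrable. A trajectory on $[0,\infty)$ is {\it admissible} if it tends to the origin. The {\it Bellman function} $B(x)$ is the infimum of (\ref{cost}) over admissible trajectories from $x$. An admissible trajectory of finite cost that attains the infimum is {\it optimal}. An {\it arc} is a trajectory on a compact interval, and an optimal arc is a piece of an optimal trajectory. Every arc satisfies
\begin{equation}\label{dp}
B(x(0))\le\int_0^T L\,dt+B(x(T)),
\end{equation}
with equality for optimal arcs.

We recall two standard facts about arcs that have bounded cost and lie in a fixed compact set. Their controls are bounded in $L^2$, so the Cauchy--Schwarz inequality gives
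\begin{equation}\label{holder}
\|x(t)-x(s)\|\le c\,(|t-s|+|t-s|^{1/2}).
\end{equation}
Moreover, any sequence of such arcs on $[0,T]$ has a subsequence converging uniformly to an arc whose cost is at most the lower limit of the costs. Indeed, one may assume that the states converge uniformly and the controls weakly, and then use that (\ref{system}) is affine and $L$ is convex in $u$. We call the result a {\it limit arc}.

\section{Lagrange-Pontryagin manifold}

Put
$$
H(x,p)=\varepsilon(x)+\langle p,f(x)\rangle-\tfrac14\langle p,gQ^{-1}g^Tp\rangle,
\qquad \hat u(x,p)=-\tfrac12Q^{-1}g^Tp .
$$
Completing the square gives
\begin{equation}\label{square}
L(x,u)+\langle p,f+gu\rangle=H(x,p)+\langle u-\hat u,Q(u-\hat u)\rangle .
\end{equation}
Let $\varphi_t$ be the flow, possibly incomplete, of $\dot x=\partial H/\partial p$, $\dot p=-\partial H/\partial x$. Its orbits are called bicharacteristics. Let $\Lambda$ be the set of points $\lambda=(x,p)$ with $\varphi_t\lambda\to0$ as $t\to+\infty$, and let $P:\Lambda\to\R^n$ be the projection $P(x,p)=x$.

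The local picture is classical \cite{Lukes}, \cite{Schaft}. By assumption ii and Riccati theory \cite{Kwakernaak}, the origin is a hyperbolic equilibrium of $\varphi_t$ with stable subspace $\{p=2Rx\}$, where $R$ is positive definite. By the stable manifold theorem, $\Lambda$ is an injectively immersed $C^\infty$ manifold of dimension $n$. We always use its manifold topology. The flow contracts $\Lambda$ to the origin and preserves $H$ and the symplectic form, so both vanish on $\Lambda$. A neighborhood of the origin in $\Lambda$ is therefore the graph of $\nabla V$, where $V$ is smooth and
$$
V(x)=\langle x,Rx\rangle+O(\|x\|^3),\qquad H(x,\nabla V(x))=0 .
$$

Take a small ball about the origin and a number $\delta>0$ below the minimum of $V$ on its boundary. Let $D$ be the part of the ball where $V<\delta$, and let $\Lambda_0$ be the graph of $\nabla V$ over $D$. By (\ref{square}), $L\ge-\frac{d}{dt}V$ in the ball, with equality only for $u=\hat u(x,\nabla V)$. In particular, an admissible trajectory that meets the boundary pays more than $\delta$ after the last meeting. Thus $B=V$ on $D$, and the optimal trajectories from $D$ are the projections of the bicharacteristics in $\Lambda_0$.

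Outside $\Lambda_0$, the manifold $\Lambda$ is the one constructed in \cite{Nikitin}, with $V$ as the Lyapunov function. Our $B$ is also the function obtained there as the limit of the costs of reaching shrinking neighborhoods of the origin. Indeed, such a cost differs from $B$ by at most the supremum of $V$ on the neighborhood.

For an arc with control $u$ that starts at $y$ and ends in $D$, put
$$
J_T(y,u)=\int_0^TL\,dt+V(x(T)).
$$
Then $B(y)\le J_T(y,u)$ by (\ref{dp}). Let $p$ solve the adjoint equation
\begin{equation}\label{adjoint}
\dot p=-\frac{\partial}{\partial x}\big(L+\langle p,f+gu\rangle\big),\qquad p(T)=\nabla V(x(T)).
\end{equation}
Integration by parts gives the first variation
\begin{equation}\label{variation}
dJ_T=\langle p(0),dy\rangle+\int_0^T\langle 2Qu+g^Tp,\,du\rangle\,dt .
\end{equation}
Each $\lambda\in\Lambda$ defines an admissible trajectory $P\varphi_t\lambda$ with control $u_\lambda(t)=\hat u(\varphi_t\lambda)$. Its cost is the {\it action} $S(\lambda)$, which equals $-\int\langle p,dx\rangle$ by (\ref{square}). Since
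\begin{equation}\label{action}
S(\lambda)=J_T(P\lambda,u_\lambda)\quad\mbox{ whenever }\ \varphi_T\lambda\in\Lambda_0,
\end{equation}
the action is smooth on $\Lambda$.

\begin{theorem}\label{lift}
Suppose that an optimal trajectory starts at $x$. Then it is the projection of a bicharacteristic in $\Lambda$,
\begin{equation}\label{minS}
B(x)=\min\{S(\lambda);\ \lambda\in P^{-1}(x)\},
\end{equation}
and $B$ is upper semicontinuous at $x$.
\end{theorem}
{\bf Proof.} Let $u$ be the optimal control and choose $T$ with $x(T)\in D$. Then $J_T(x,u)=B(x)$, so $u$ minimizes $J_T(x,\cdot)$. By (\ref{variation}), $u=\hat u(x(t),p(t))$. Hence $(x(t),p(t))$ is a bicharacteristic. It is in $\Lambda_0$ at time $T$, and the optimal trajectory follows its projection from then on. As $S\ge B\circ P$, we get (\ref{minS}). Finally, the continuous function $J_T(\cdot,u)$ majorizes $B$ near $x$ and equals it at $x$.

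{\bf Q.E.D.}

\begin{definition}\label{regular}
The problem (\ref{system}), (\ref{cost}) is Bellman-regular if for every $x\in\R^n$ there is a point $\sigma(x)\in P^{-1}(x)$ such that
$$
B(x)=S(\sigma(x))<S(\lambda)\quad\mbox{ for all other }\lambda\in P^{-1}(x).
$$
The set of those points $\sigma(x)$ that are critical for $P$ is denoted by $Cr(B)$.
\end{definition}

By Theorem \ref{lift}, this says exactly that optimal controls exist and that $S$ has a strict minimum on each fibre. The optimal trajectory from $x$ is then unique and equals $P\varphi_t\sigma(x)$.

\section{Continuity of the minimizing point}

In this section the problem is Bellman-regular. The function $B\ge0$ is then upper semicontinuous, and so locally bounded. The set
$$
M=\sigma(\R^n)=\{\lambda\in\Lambda;\ S(\lambda)\le B(P\lambda)\}
$$
is closed. It is invariant under $\varphi_t$ for $t\ge0$, because tails of optimal trajectories are optimal. For compact $K\subset\Lambda$ put
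$$
X_K=\sigma^{-1}(K)=P(M\cap K).
$$
Since $P$ is injective on the compact set $M\cap K$, {\it the set $X_K$ is compact, and the restrictions of $\sigma$ and $B=S\circ\sigma$ to it are continuous.} So we need only show that each point is interior to some $X_K$.

This is immediate if the optimal trajectories from each ball stay in a compact set. Their costs are bounded and $\varepsilon>0$ off the origin, so they enter $D\cap\{V\le\delta/2\}$ by a common time $T$. Equation (\ref{adjoint}) is linear in $p$ with coefficients bounded in $L^1$, so the bicharacteristics are bounded too. Hence $\varphi_{-T}$ is defined on the closure of the set of their endpoints, which is compact in $\Lambda_0$. Its image serves as $K$. A reader who accepts such a bound may pass to Section \ref{secMain}.

Without the bound, we show that a discontinuity of $\sigma$ would make an optimal trajectory cross a jump of $B$. The next statement forbids this. The last step of its proof is Bony's argument \cite{Bony}.

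\begin{theorem}\label{nojump}
Let the problem be Bellman-regular, let $N\subset\R^n$ be open, and let $C$ be the closure of $N\cap\{B<a\}$. Suppose that $C$ contains $N\cap\{B<a'\}$ for some $a'>a$. Then an optimal trajectory starting in $C\cap N$ stays in $C$ for small $t>0$.
\end{theorem}
{\bf Proof.} Let $y\in C\cap N$ be a point of $C$ nearest to $y+\nu$, so that $2\langle\nu,x-y\rangle\le\|x-y\|^2$ for $x\in C$. On any arc with $x(0)=y$, Cauchy--Schwarz gives $\int_0^t\|u\|\,ds=o(|t|^{1/2})$, and hence $\|x(t)-y\|=o(|t|^{1/2})$. If the arc lies in $C$, it follows that
\begin{equation}\label{tangent}
t\,\langle\nu,f(y)\rangle+\Big\langle g^T(y)\nu,\int_0^tu\,ds\Big\rangle\le o(|t|).
\end{equation}

Take $y_k\to y$ with $B(y_k)<a$. Run (\ref{system}) backward from $y_k$ with a constant control $v$. By (\ref{dp}), these arcs stay in $N\cap\{B<a'\}$ for a time independent of $k$, so their limit lies in $C$. Now (\ref{tangent}) with $t<0$ gives $\langle\nu,f(y)+g(y)v\rangle\ge0$. Since $v$ is arbitrary, $g^T(y)\nu=0$.

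Next run the optimal trajectories forward from $y_k$. Along them $B<a$, and by (\ref{holder}) they stay in a closed ball in $N$ for a time independent of $k$. Applying (\ref{tangent}) with $t>0$ to a limit arc gives $\langle\nu,f(y)\rangle\le0$.

Finally, let $x(t)$ be the given trajectory. Its control is continuous. Put $d(t)={\rm dist}(x(t),C)^2$. For small $t$, a point $y\in C$ nearest to $x(t)$ lies in $N$. With $\nu=x(t)-y$ we obtain, for almost every small $t$,
$$
\dot d=2\langle\nu,\dot x\rangle\le2\big\langle\nu,\,f(x)-f(y)+(g(x)-g(y))u\big\rangle\le c\,d .
$$
Since $d$ is Lipschitz and $d(0)=0$, it vanishes for small $t$.

{\bf Q.E.D.}

\begin{theorem}\label{homeo}
For a Bellman-regular problem, $\sigma$ is a homeomorphism of $\R^n$ onto $\Lambda$.
\end{theorem}
{\bf Proof.} Let $G$ be the union of the interiors of the sets $X_K$, and let $M^\circ$ be the interior of $M$ in $\Lambda$. The maps $\sigma|_G$ and $P|_{M^\circ}$ are continuous and injective, hence open by invariance of domain. Thus $\sigma(G)=M^\circ$, and it suffices to prove $M^\circ=\Lambda$. Suppose this fails.

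{\it Step 1: localization.} Countably many of the closed sets $X_K$ cover $\R^n$. For any nonempty $Y\subset\R^n$, Baire's theorem in $\overline Y$ therefore gives a closed ball $U$ centered at a point of $Y$ and a compact set $K_0$ with
\begin{equation}\label{baire}
Y\cap U\subset X_{K_0}.
\end{equation}
Taking $Y$ open shows that $G$ is dense.

The set $M^\circ$ is forward invariant and contains $\Lambda_0$. So a bicharacteristic that starts outside $M^\circ$ has a last point outside $M^\circ$. Call it an {\it entry point}. Entry points lie in the closed set $M$. Apply (\ref{baire}) to the set $Y$ of their projections. Then all entry points over $U$ lie in $K_0$.

Let $U'$ be the open concentric ball of half the radius. By (\ref{holder}) there is $\tau>0$ such that every optimal arc of duration at most $\tau$ ending in $U'$ lies in $U$. Put
$$
K=\bigcup_{0\le t\le\tau}\varphi_t(K_0),\qquad \Omega=(G\cap U')\setminus X_K .
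$$
The set $K$ is compact, and $\Omega$ is dense in the open set $U'\setminus X_K$.

{\it Step 2: every $y\in\Omega$ is the endpoint of an optimal arc of duration $\tau$.} Follow the bicharacteristic backward from $\sigma(y)\in M^\circ$ for time at most $\tau$. While it is in $M^\circ$, its projection is optimal, so it lies in $U$ and has bounded cost. The linear equation in (\ref{adjoint}) then bounds $p$, and there is no blow-up. The bicharacteristic can therefore leave $M^\circ$ only at an entry point over $U$. That would give $\sigma(y)\in K$, which is excluded.

{\it Step 3: for some entry point $\mu$, the point $z=P\mu$ lies in $U'$ and is not the endpoint of such an arc.} Let $\mu_0$ be the entry point over the center of $U$, and fix a small $s\in(0,\tau)$. Since $\mu_0\notin M^\circ$ and $\varphi_s\mu_0\in M^\circ$, there is $\lambda\notin M$ near $\mu_0$ with $\varphi_s\lambda\in M^\circ$ and $P\varphi_t\lambda\in U'$ for $0\le t\le s$. Let $\mu$ be the entry point on this piece. An optimal arc of duration $\tau$ ending at $z$ would lift to a bicharacteristic in $M$ ending at $\sigma(z)=\mu$. It would contain $\lambda$, which is impossible.

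{\it Step 4: $B$ jumps at $z$.} Since $z\notin G$, it is not interior to $X_K$, so $z\in\overline\Omega$. We claim that
\begin{equation}\label{jump}
\limsup_{\Omega\ni y\to z}B(y)<B(z).
\end{equation}
Otherwise $B(y_k)\to B(z)$ for some $y_k\to z$ in $\Omega$. Take the arcs $x_k$ of Step 2 that end at $y_k$. A limit arc $x$ ends at $z$, and by upper semicontinuity its cost is at most
$$
\limsup\big(B(x_k(0))-B(y_k)\big)\le B(x(0))-B(z)
$$
along the chosen subsequence. Followed by the optimal trajectory from $z$, this arc is optimal, contrary to Step 3.

Choose $a<a'$ strictly between the two sides of (\ref{jump}). Recall that $z\in X_K$ and that $B$ is continuous on $X_K$. So in a small open ball $N\subset U'$ about $z$ we have $B<a$ on $\Omega$ and $B>a'$ on $X_K$. Let $C$ be the closure of $N\cap\{B<a\}$. Then $z\in C$ and
$$
N\cap\{B<a'\}\subset N\setminus X_K\subset\overline{\Omega\cap N}\subset C .
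$$
By Theorem \ref{nojump}, $P\varphi_t\mu\in C$ for small $t>0$. But this point lies in $G\cap X_K\cap N$. Thus $B$ is continuous there and exceeds $a'$, so the point is not in $C$. This is a contradiction.

{\bf Q.E.D.}

\section{Smoothness and optimal feedback}\label{secMain}

Identity (\ref{square}) suggests the feedback
\begin{equation}\label{feedback}
u(x)=-\tfrac12\,Q^{-1}(x)g^T(x)\nabla B(x).
\end{equation}
The main theorem shows that it is defined everywhere and needs no regularization on the caustic.

\begin{theorem}\label{main}
Let the problem (\ref{system}), (\ref{cost}) satisfy assumptions i and ii and be Bellman-regular in the sense of Definition \ref{regular}. Then $P(Cr(B))$ is closed and
$$
B\in C^1(\R^n)\cap C^\infty\big(\R^n\setminus P(Cr(B))\big).
$$
Moreover, $\Lambda$ is the graph of $\nabla B$, $H(x,\nabla B(x))=0$, and the continuous feedback (\ref{feedback}) is optimal and globally asymptotically stabilizing.
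\end{theorem}
{\bf Proof.} Write $\sigma(x)=(x,p(x))$. Fix $x$ and choose $T$ with $\varphi_T\sigma(x)\in\Lambda_0$. The function $F(y,\lambda)=J_T(y,u_\lambda)$ is defined and smooth near $(x,\sigma(x))$ in $\R^n\times\Lambda$. We have $B(y)\le F(y,\lambda)$, with equality for $\lambda=\sigma(y)$ by (\ref{action}). Since $\sigma$ is continuous, for $y$ near $x$ this gives
$$
F(y,\sigma(y))-F(x,\sigma(y))\;\le\;B(y)-B(x)\;\le\;F(y,\sigma(x))-F(x,\sigma(x)).
$$
By (\ref{variation}), $\frac{\partial F}{\partial y}(x,\sigma(x))=p(x)$. By the mean value theorem, both outer terms are
$$
\langle p(x),y-x\rangle+o(\|y-x\|).
$$
Hence $\nabla B=p$, which is continuous. The graph of $\nabla B$ is $\sigma(\R^n)=\Lambda$, where $H=0$.

The set $P(Cr(B))$ is the preimage under $\sigma$ of the critical set of $P$, so it is closed. On its complement, $\sigma=P^{-1}$ is $C^\infty$ by the inverse function theorem, and so is $B=S\circ\sigma$.

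Optimal trajectories obey (\ref{feedback}). Conversely, (\ref{square}) gives $\frac{d}{dt}B=-L$ on any arc of the closed loop system, so such an arc extends to an optimal trajectory. The closed loop solutions are therefore exactly the optimal trajectories, and they tend to the origin. The Lyapunov function $V$ gives stability.

{\bf Q.E.D.}

\section{Existence of optimal controls}\label{secExample}

Suppose only that $S$ has a strict minimum $\beta(x)$ on each fibre. {\it If $\beta$ is $C^1$, then $\beta=B$ and optimal controls exist.} Indeed, $dS=\langle p,dx\rangle$ by (\ref{variation}) and (\ref{action}). At a regular value $x$ of $P$, the function $\beta$ touches a smooth branch of $S$ from below, so $H(x,\nabla\beta(x))=0$. By Sard's theorem and continuity this holds everywhere. Then (\ref{square}) and $\beta(0)=0$ give $B\ge\beta$, while $\beta(x)$ is the cost of an admissible trajectory.

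So Theorem \ref{main} covers every such problem whose least action is $C^1$. We now construct a controllable problem with strict minima on all fibres in which neither $B$ nor $\beta$ is $C^1$. It is not used in the proofs above.

For $0<\theta<\pi$ put
$$
E(\rho,\theta)=\big((1-\rho)\cos\theta,\ \rho\sin\theta\big),\qquad r=3+\rho-\tfrac12\cos^2\theta .
$$
The map $E$ takes $\{\rho\le0\}$ diffeomorphically onto the union of the open lower half-plane and the segment $I=(-1,1)\times\{0\}$. It pulls the Euclidean metric back to $dr^2+(\sin^2\theta-\rho)^2d\theta^2$. Regard $(r,\theta)$ as polar coordinates in a second plane and let
$$
\Delta=\{r<1\}\cup\{0<\theta<\pi,\ 1\le r\le3-\tfrac12\cos^2\theta\}.
$$
Give $\Delta$ a smooth metric $dr^2+\kappa^2d\theta^2$, with $\kappa=r$ for $r\le1$ and $\kappa=\sin^2\theta-\rho$ for $r\ge2$. Use $E$ to attach $\Delta$ along $I$ to the Euclidean half-plane $\Pi=\{(\xi,\eta);\ \eta>0\}$. The result is a smooth Riemannian surface without boundary. It is noncompact and simply connected, so we may identify it with $\R^2$, placing the center of $\Delta$ at the origin. Denote its norm by $|\cdot|$.

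Choose a smooth $h(r)$ with $h=r^2$ near $0$, $h=r$ for $r\ge1$, and $h'>0$ for $r>0$. Consider the problem
$$
\dot x=u,\qquad \langle u,Qu\rangle=\tfrac14|u|^2,\qquad
\varepsilon=h'(r)^2\ \mbox{ on }\Delta,\qquad \varepsilon=1\ \mbox{ on }\Pi .
$$
It is controllable and satisfies i and ii. Here $H=\varepsilon-|p|^2$, and $h(r)$ solves the Hamilton--Jacobi equation on $\Delta$. So the rays are the radii of $\Delta$. Those with $0<\theta<\pi$ continue in $\Pi$ as the half-lines $E(\rho,\theta)$, $\rho>0$. Each point of $\Delta$ lies on exactly one ray.

A point $(\xi,\eta)\in\Pi$ lies on the ray through $(s,0)$ exactly when $s$ is a critical point of
$$
\Phi(s)=3-\tfrac12s^2+\sqrt{(\xi-s)^2+\eta^2},
$$
and the action is then $\Phi(s)$. All critical points lie in $(-1,1)$. We have $\Phi(s)\to-\infty$ as $|s|\to\infty$, and
$$
\Phi''(s)=-1+\eta^2\big((\xi-s)^2+\eta^2\big)^{-3/2}
$$
has at most two zeros. So there are one, two or three critical points. Adjacent ones have different values. If there are three, the middle one is a minimum between two maxima. In every case $S$ has a strict minimum on the fibre.

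It remains to compute $B$. Consider the function equal to $h(r)$ on $\Delta$ and to $\min_{|s|\le1}\Phi(s)$ on $\Pi$. It is continuous across $I$, because $3-s^2/2$ is $1$-Lipschitz on $[-1,1]$. Along any trajectory it changes at a rate of at most $\sqrt\varepsilon\,|\dot x|\le L$, so it does not exceed $B$. Conversely, moving straight to $(s,0)\in I$ and then along a radius, at speed $2\sqrt\varepsilon$, costs $\Phi(s)$. Hence $B=\min_{|s|\le1}\Phi(s)$ on $\Pi$. For $\eta>1$ the function $\Phi$ is concave, and therefore
$$
B(\xi,\eta)=\tfrac52+\sqrt{(1-|\xi|)^2+\eta^2}.
$$
This is not differentiable at $\xi=0$. By the first paragraph of this section, $\beta$ is not $C^1$ either.

\end{document}
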